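# Optimal NP-Query Complexity of Quantal Response Leader-Follower Games with Exponentially Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a quantal response leader-follower game, the leader commits to a strategy and the follower answers with a logit distribution over exponentially many actions. The XOR-Game algorithm of Li et al. solves zero-sum and distribution matching games of this kind with an NP oracle. Its guarantee contains a sampling bias and needs order $\sigma^2R^2/\varepsilon^2$ queries for accuracy $\varepsilon$, where $\sigma^2$ bounds the feature variance and $R$ the distance to the optimum. We propose XOR-Replica, which obtains the leader's strategy from one sample of interacting copies of the follower. In dimension $d$ it makes $O(d\log(1+\sigma^2R^2/(d\varepsilon)))$ queries, plus an additive logarithmic term. The count is thus bounded independently of $d$, and is logarithmic in $1/\varepsilon$ at high accuracy. It is optimal under the randomized exponential time hypothesis, and its leading constant at high accuracy is optimal under the strong version. We also prove matching bounds for a leader who mixes over exponentially many actions.

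## KEYWORDS

Leader-follower games; Quantal response; NP oracles; Query complexity

## 1 INTRODUCTION

A leader who faces a boundedly rational follower must optimize against a distribution of responses. When the follower has $2^n$ actions, even evaluating the leader's objective is #P-hard. Random XOR constraints reduce approximate versions of such problems to satisfiability. This raises the question of how many satisfiability queries an equilibrium costs.

Li, Fink, Wood, Gomes and Xue [13] gave an upper bound with XOR-Game, which belongs to a line of gradient methods [6–8] driven by XOR-sampling [9]. Take $T$ steps of size $\eta$, with $K$ samples per step from a sampler accurate within a factor $\delta$. For zero-sum games, their Theorem 3.1 bounds the expected error by

$$\frac{\delta\|r_0-r^*\|^2}{2\eta T}+\frac{\eta(\sigma^2+2G^2)}{K}+2\eta\delta(\delta^2-1)G^2+2(\delta^2-1)GR, \tag{1}$$

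where $G$ bounds the feature means. The last term persists however long the algorithm runs. When $\|r_0-r^*\|=R$, making the first two terms at most $\varepsilon$ takes $TK\ge\sigma^2R^2/(2\varepsilon^2)$ samples, each costing at least one query. Their theorem for distribution matching also needs a sign condition on the features.

Known tools give partial improvements. Exact sampling with an NP oracle [3] removes the bias but keeps the $\varepsilon^{-2}$ samples. The ellipsoid method of Singh and Vishnoi [19], combined with approximate counting [20], makes the query count polylogarithmic in $1/\varepsilon$. It reads a whole gradient at every step, so the count is at least quadratic in $d$. For general convex functions, such a cost is essentially unavoidable when gradients are read bit by bit [2]. Sketched gradient descent [23] uses $O(\sigma^2R^2/\varepsilon)$ real-valued gradient measurements, each of which would here be a counting problem of its own.

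We propose XOR-Replica, which ***reaches the equilibrium with an optimal number of NP queries, up to a constant factor and an additive logarithm***. It has no bias term, no dependence on $G$ and no sign condition. It couples copies of the follower so that a single joint sample determines a near-optimal strategy. The sample is never read. It is held as the unique solution of a formula, and the oracle is asked only for a short description of the strategy. We also treat mixed strategies over exponentially many leader actions, where XOR-Game, which stores the strategy explicitly, takes exponential time.

Several ingredients come from earlier work. Replicas with a quadratic restraint on their average are used in molecular simulation to approach maximum entropy distributions [4, 17, 18]. Our inequality for finitely many replicas is proved by conditioning, in the spirit of Chatterjee's treatment of mean-field equations [5]. The short description uses randomized quantization [1] and sketches with shared randomness [23]. The lower bounds enumerate oracle answers, following Krentel [12].

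## 2 PRELIMINARIES

### 2.1 Quantal Response Model

Under a leader strategy $r\in\mathbb R^d$, the action $x\in\{0,1\}^n$ has utility $\langle\theta(x),r\rangle+\phi(x)$. The follower plays it with probability

$$P_r(x)=e^{\langle\theta(x),r\rangle+\phi(x)-A(r)},\qquad A(r)=\ln\sum_x e^{\langle\theta(x),r\rangle+\phi(x)}.$$

The gradient and Hessian of $A$ are the mean and covariance of $\theta$ under $P_r$. Norms are Euclidean unless marked, and $\mathrm{Var}$ is the trace of the covariance.

### 2.2 Quantal Response Leader-Follower Games

In the *zero-sum game* the leader minimizes the follower's expected utility. In the *distribution matching game* she minimizes $KL(Q\|P_r)$ for a target $Q\propto e^{\phi_Q}$. Up to constants, both objectives equal

$$L(r)=A(r)-\langle\mu,r\rangle,$$

with $\mu=0$ and $\mu=\mathbb E_Q\theta$ respectively [13]. Write $\Delta(r)=L(r)-\min L$, the minimum being over her strategies.

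The functions $\theta,\phi,\phi_Q$ are given by Boolean circuits that output integers over a common denominator. We are given $B\ge1$ with $|\phi|,|\phi_Q|\le B$, as well as the rational parameters below. Algorithms may draw uniform integers from any range.

*2.2.1 Reward Games.* This is the setting of the theorems in [13]. The leader chooses any $r\in\mathbb R^d$. We assume that $\mathrm{Var}_{P_r}(\theta)\le\sigma^2$ for all $r$, that $\mathrm{Var}_Q(\theta)\le\sigma^2$ if there is a target, and that a minimizer $r^*$ lies within distance $R$ of $r_0$. We absorb $\langle\theta,r_0\rangle$ into $\phi$ before choosing $B$, so $r_0=0$. Put

$$\kappa=\frac{\sigma^2R^2}{\varepsilon},\qquad H=\frac d2\log_2\Big(1+\frac\kappa d\Big),\qquad \Lambda=\log_2\big((n+B)\,\kappa\,(1+1/\varepsilon)\big).$$

We assume $\kappa\ge2$, since otherwise $\Delta(0)\le\sigma^2R^2/2\le\varepsilon$.

*2.2.2 Mixed-Strategy Games.* Here $d=2^b$ and $r$ is a probability vector, to be output as a sparse list. A circuit computes $\theta_j(x)$ from $(j,x)$. We assume $|\theta_j(x)|\le\beta$ and $\varepsilon\le1\le\beta$, and put $\kappa=\beta^2/\varepsilon$.

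### 2.3 XOR Sampling

An *NP query* asks whether a circuit is satisfiable and receives one bit. We need a form of XOR-sampling that fixes a sample without reading it. It follows from standard hashing arguments [14, 20, 21]. All lemmas are proved in the supplementary material.

**Lemma 2.1.** *Let $\mathcal D\subseteq\{0,1\}^N$ and $s:\mathcal D\to[-W,W]$ be given by circuits, and let $0<\gamma<1/2$. There is a polynomial-time procedure Pin that makes $O(\log((N+W)/\gamma))$ NP queries and returns either Failure or a circuit with exactly one satisfying assignment $Y$, which lies in $\mathcal D$. If $\mathcal D\neq\emptyset$ and $\pi\propto e^s$ on $\mathcal D$, there is an event $\mathcal E$ of probability at least $1-\gamma$ on which Pin does not fail, and*

$$\Pr(\mathcal E,\ Y=y)\le12\,\pi(y)\quad\text{for all }y.$$

We call $Y$ *pinned*. A later query can use $Y$ as a constant by including the returned circuit as a conjunct. In particular, any efficiently computable bit of $Y$ costs one query.

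## 3 XOR-REPLICA

Fix a vector $\hat\mu$, a number $\eta>0$ and an integer $m\ge2$. For follower actions $x_0,\dots,x_m$, put $a_i=\theta(x_i)-\hat\mu$. The *replica law* and its strategy are

$$\pi(x_0,\dots,x_m)\propto\exp\Big(\sum_{i=0}^m\phi(x_i)-\eta\sum_{i<j}\langle a_i,a_j\rangle\Big),\qquad u=-\eta\sum_{i=1}^m a_i. \tag{2}$$

Algorithm 1 pins a sample of this law and reads a compressed form of $u$. The vectors $\hat\mu$ and $u$ are computed only inside its queries.

> **Algorithm 1: XOR-Replica**
>
> **Input:** a reward game, $\sigma,R,B,\varepsilon$.
>
> **Params:** $c=2^{14}$, $\eta=\min\{\varepsilon,1\}/(c\sigma^2)$, $m=\lceil cR^2/(\eta\varepsilon)\rceil$, $\rho=35R$, $\gamma=1/(8000\kappa)$, $J=8\lceil\log_2(12/\gamma)\rceil$.
>
> 1. In the zero-sum game, set $\hat\mu=0$. Otherwise pin a sample of $Q^{\otimes mJ}$ and average $\theta$ over each of $J$ blocks of $m$ actions. Let $\hat\mu$ be the first block mean within $4\sigma/\sqrt m$ of more than half of the block means, or the first block mean if none qualifies.
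> 2. Pin a sample of the law (2) conditioned on $\|u\|\le\rho$.
> 3. If either call fails, return $0$.
> 4. Draw the shared random string of Lemma 3.5. Read the encoding of $u$ with one query per bit.
> 5. **Return** the decoded vector $\hat r$.

**Theorem 3.1.** *(Convergence for reward games) In both the zero-sum and the distribution matching game, XOR-Replica achieves $\mathbb E[L(\hat r)]-L(r^*)\le\varepsilon$. It runs in time polynomial in the input length, $\kappa$ and $1/\varepsilon$. On every run, its number of NP queries is at most*

$$\frac d2\log_2\Big(1+\frac{\sigma^2R^2}{d\varepsilon}\Big)+O\big(\min\{d,\kappa\}+\Lambda\big).$$

To compare this with (1), put $\Lambda_0=\log_2((n+B)(1+1/(\sigma R)))$. Both $\min\{d,\kappa\}$ and $\log\kappa$ are $O(H)$, so the count is $O(H+\Lambda_0)$. Solving for $\varepsilon$ gives an absolute constant $C$ such that any budget of $T\ge C\Lambda_0$ queries yields

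$$\mathbb E[L(\hat r)]-L(r^*)\le\frac{\sigma^2R^2}{d\,(2^{T/(Cd)}-1)}. \tag{3}$$

The right side is always $O(\sigma^2R^2/T)$. This is the first term of (1) alone, with $T$ now counting single queries instead of gradient steps. Beyond $T=Cd$ it decreases geometrically. If the oracle also returns satisfying assignments, $u$ can be read directly and $O(\Lambda)$ calls suffice in total.

The queries are larger than those of XOR-Game. For $\varepsilon\le1$ each contains $O(\sigma^2R^2\varepsilon^{-2}\log^2\kappa)$ copies of the input circuits. Up to logarithms, that is the total number of samples required by (1).

**Theorem 3.2.** *(Convergence for mixed-strategy games) For both objectives, a strategy $\hat r$ with $\mathbb E\Delta(\hat r)\le\varepsilon$ can be found in time polynomial in the input length and $\kappa$, using*

$$O\Big(\frac{\beta^2}{\varepsilon}\Big(b+\log\frac{n+B+\beta}{\varepsilon}\Big)\Big)$$

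*NP queries.*

Theorem 3.1 rests on the next result, which says that one sample of (2) is as good as $m$ steps of stochastic gradient descent.

**Theorem 3.3.** *(Replica inequality) In a reward game with $\eta\le1/(8\sigma^2)$, the law (2) satisfies*

$$\mathbb E_\pi\Big[\Delta(u)+\frac{\|u\|^2}{2\eta m}\Big]\le\frac{2R^2}{\eta m}+2\eta\sigma^2+4\eta m\|\mu-\hat\mu\|^2. \tag{4}$$

The integrand is nonnegative. A sampler accurate within a factor $\delta$ therefore multiplies this bound by $\delta$ and adds nothing to it. This is why the bias in (1) disappears. We need two lemmas on reward games.

**Lemma 3.4.** *For all $r,x,x'$,*

$$\Delta(r)\le\tfrac12\sigma^2\|r-r^*\|^2, \tag{5}$$
$$\langle\nabla L(r),r-r^*\rangle\ge\Delta(r)+\|\nabla L(r)\|^2/(2\sigma^2), \tag{6}$$
$$\|\theta(x)-\theta(x')\|^2\le8\sigma^2(n+2B). \tag{7}$$

**Lemma 3.5.** *There are a polynomial-time encoder and decoder, sharing a random string, with the following property. Every rational $u$ with a prescribed denominator and $\|u\|\le35R$ is encoded in a fixed number $H+O(\min\{d,\kappa\})$ of bits, and the decoded vector satisfies $\mathbb E\Delta(\hat r)\le\Delta(u)+\varepsilon/2$.*

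*Proof of Theorem 3.3.* Put $e=\mu-\hat\mu$ and $\lambda=1/(\eta m)$. The terms of the exponent in (2) that involve $x_0$ sum to $\phi(x_0)+\langle a_0,u\rangle$. So, given $x_1,\dots,x_m$, the action $x_0$ has law exactly $P_u$. Hence

$$\mathbb E[a_0\mid x_1,\dots,x_m]=\nabla L(u)+e,\qquad S_0:=\mathbb E\|a_0\|^2\le\sigma^2+2\mathbb E\|\nabla L(u)\|^2+2\|e\|^2. \tag{8}$$

The law $\pi$ is exchangeable. With $S_1=\mathbb E\langle a_0,a_1\rangle$, this gives

$$\mathbb Ea_0=-\lambda\mathbb Eu,\qquad \mathbb E\langle a_0,u\rangle=-\eta mS_1,\qquad \mathbb E\|u\|^2=\eta^2m\big(S_0+(m-1)S_1\big).$$

Eliminating $S_1$,

$$\mathbb E\langle a_0,u\rangle=\frac{\eta^2mS_0-\mathbb E\|u\|^2}{\eta(m-1)}\le2\eta S_0-\lambda\mathbb E\|u\|^2.$$

By the first part of (8),

$$\mathbb E\langle\nabla L(u)+e,\,u-r^*\rangle=\mathbb E\langle a_0,u-r^*\rangle\le2\eta S_0-\lambda\mathbb E\|u\|^2+\lambda R\,\mathbb E\|u\|.$$

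Apply (6) on the left and the bound for $S_0$ on the right. Since $4\eta\le1/(2\sigma^2)$, the gradient terms can be dropped, leaving

$$\mathbb E\Delta(u)+\lambda\mathbb E\|u\|^2\le2\eta\sigma^2+4\eta\|e\|^2+(\lambda R+\|e\|)\,\mathbb E\|u\|+\|e\|R.$$

Now (4) follows from $4\eta\le2/\lambda$ and

$$(\lambda R+\|e\|)\|u\|\le\frac\lambda2\|u\|^2+\lambda R^2+\frac{\|e\|^2}{\lambda},\qquad \|e\|R\le\lambda R^2+\frac{\|e\|^2}{4\lambda}.\qquad\square$$

*Proof of Theorem 3.1.* Step 1 is a median of means [15]. Under $Q^{\otimes mJ}$, each block mean is within $2\sigma/\sqrt m$ of $\mu$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are this close, except with probability $e^{-J/8}\le\gamma/12$. In that case every close block mean qualifies, and every qualifying mean is within $4\sigma/\sqrt m$ of a close one. By Lemma 2.1, with probability at least $1-2\gamma$, Step 1 succeeds and $\|\hat\mu-\mu\|\le6\sigma/\sqrt m$. In the zero-sum game this always holds.

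Condition on such an outcome. The right side of (4) is at most $(2+2+144)\varepsilon/c$. Since $\eta m\le2cR^2/\varepsilon$,

$$\mathbb E_\pi\Delta(u)\le148\varepsilon/c,\qquad\mathbb E_\pi\|u\|^2\le592R^2.$$

Markov's inequality gives $\pi(\|u\|\le35R)\ge1/2$. So the event $\mathcal E$ of Step 2 satisfies

$$\mathbb E[\Delta(u)\mathbf 1_{\mathcal E}]\le12\cdot2\cdot148\,\varepsilon/c\le\varepsilon/4.$$

The remaining outcomes have total probability at most $3\gamma$. Set $u=0$ when a call fails. Then $\|u\|\le35R$ always, so $\Delta(u)\le648\kappa\varepsilon$ by (5), and these outcomes contribute at most $\varepsilon/4$. When neither call fails, $u$ is uniquely determined before Step 4 draws its random string. Lemma 3.5 thus adds at most $\varepsilon/2$, and $\mathbb E\Delta(\hat r)\le\varepsilon$.

It remains to count queries. Step 1 uses $N=nmJ$ and $W=mJB$. The vector $\hat\mu$ lies in the convex hull of the features; in the zero-sum game this is because $0=\nabla A(r^*)$. By (7), Step 2 can use $N=n(m+1)$ and $W=O(m^2(n+B))$. Since $m=O(\kappa/\min\{\varepsilon,1\})$, both steps cost $O(\Lambda)$ queries. Step 4 costs $H+O(\min\{d,\kappa\})$. All circuits are built in polynomial time. $\square$

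*Proof of Theorem 3.2.* We run the Frank–Wolfe method [11] on pinned gradient estimates. Start at any pure strategy and set $r_{t+1}=(1-\alpha_t)r_t+\alpha_t\mathbf 1_{j_t}$, where $\alpha_t=2/(t+2)$ and $\mathbf 1_j$ is the $j$-th unit vector.

To choose $j_t$, put $\gamma=\varepsilon/(208\beta)$ and pin a sample $(x_i,x_i')_{i\le m}$ of $(P_{r_t}\otimes Q)^{\otimes m}$. This needs only polynomial-size circuits because $r_t$ is sparse. Define

$$\hat g_j=\frac1m\sum_i\big(\theta_j(x_i)-\theta_j(x_i')\big),$$

omitting the $x_i'$ in the zero-sum game. By Hoeffding's inequality and a union bound, $m=O(\beta^2\varepsilon^{-2}(b+\log(1/\gamma)))$ ensures $\|\hat g-\nabla L(r_t)\|_\infty\le\varepsilon/16$, except with probability $\gamma$ under the product law. For the pinned sample the exceptional probability, including Failure, is at most $13\gamma$. On Failure choose $j_t$ arbitrarily.

The question "is $\hat g_j\le z$ for some $j$?" is an NP query. Bisection on $z$, followed by $b$ queries for the bits of $j$, finds $j_t$ with $\hat g_{j_t}\le\min_j\hat g_j+\varepsilon/8$. One iteration costs $O(b+\log((n+B+\beta)/\varepsilon))$ queries. Its error $\chi_t=\nabla_{j_t}L(r_t)-\min_j\nabla_jL(r_t)$ is at most $4\beta$ always, so $\mathbb E\chi_t\le\varepsilon/4+52\gamma\beta=\varepsilon/2$.

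The second derivative of $L$ in the direction $\mathbf 1_{j_t}-r_t$ is at most $4\beta^2$ everywhere. With convexity this gives

$$\Delta(r_{t+1})\le(1-\alpha_t)\Delta(r_t)+\alpha_t\chi_t+2\beta^2\alpha_t^2.$$

By induction, $\mathbb E\Delta(r_t)\le\varepsilon/2+8\beta^2/(t+2)$ for $t\ge1$. So $\lceil16\kappa\rceil$ iterations suffice. $\square$

## 4 LOWER BOUNDS

We use the randomized forms of the exponential time hypotheses [10]. The first, rETH, states that for some $s_0>0$ no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{s_0\nu})$. The strong form, rSETH, states that for each $s_0<1$ the same holds for some fixed clause width.

A *regime* is a sequence of parameter values, indexed by $i$ and computable in time $\mathrm{poly}(i)$, with $2^{-o(i)}\le\varepsilon\le1$ and the following behavior as $i\to\infty$.

- For reward games: $H/i\to1$, $d\to\infty$ and $d\le2^{o(i)}$.
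- For mixed-strategy games: $\kappa b/i\to1$, $\kappa\to\infty$ and $\kappa\le2^{b/2}$.

In a reward regime $\log\kappa=o(i)$, because $H\ge\frac j2\log_2(1+\kappa/j)$ for every $j\le d$. On games with $n+B=O(i+\kappa)$, Theorems 3.1 and 3.2 therefore use $O(i)$ queries. If $\kappa/d\to\infty$, Theorem 3.1 uses $(1+o(1))i$.

**Theorem 4.1.** *(Optimality) Fix a regime. Suppose an algorithm runs in time polynomial in the input length, $\kappa$ and $1/\varepsilon$, and achieves $\mathbb E\Delta\le\varepsilon$. Suppose it makes at most $q_i$ queries to any yes/no oracle on games with the $i$-th parameters and $n+B\le C(i+\kappa)$, for a large absolute constant $C$. For either objective:*

1. *Under rETH, $\limsup q_i/i$ is at least a positive constant depending only on $s_0$.*
2. *Under rSETH, $\limsup q_i/i\ge1$ in every reward regime with $\kappa/d\to\infty$.*

*If the algorithm knows only the parameters and sees the game only through yes/no questions, both conclusions hold with absolute constants, without any hypothesis or time bound.*

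The proof hides a satisfying assignment in the equilibrium.

**Lemma 4.2.** *Let $\vartheta(w)\in\mathbb R^d$ be symmetrically distributed for uniform $w\in\{0,1\}^t$. Let $v$ map $\{0,1\}^\ell$ to leader strategies, with $|\langle\vartheta(w),v(y)\rangle|\le D$. Let $\psi$ be a circuit with exactly one satisfying assignment $y^*$, and let $\varepsilon\le1$ and $M\ge\ell+2D+\ln(1/\varepsilon)$. In the zero-sum game*

$$\theta(y,w)=\vartheta(w),\qquad\phi(y,w)=-\langle\vartheta(w),v(y)\rangle-M(1-\psi(y)),$$

*every strategy $r$ with $\Delta(r)\le2\varepsilon$ satisfies $\mathbb E_w\langle\vartheta(w),r-v(y^*)\rangle^2\le40\varepsilon$.*

*Proof of Theorem 4.1.* In these games a uniform $Q$ has $\mu=0$, so it suffices to treat the zero-sum objective.

*The reduction.* Take a formula on $\nu$ variables and pad it to $\ell\ge\nu$ variables. If it is satisfiable, adding random XOR constraints gives a circuit $\psi$ with exactly one solution $y^*$, with probability $\Omega(1/\ell)$ [21]. Below we choose $i=O(\nu)$, $\vartheta$ and $v$, with $\ell+t=O(i)$ and $D\le\kappa$. The game of Lemma 4.2 then has $n+B=O(i+\kappa)$. We also attach to every strategy $r$ an efficiently enumerable list of at most $2^f$ assignments, which contains $y^*$ whenever $\Delta(r)\le2\varepsilon$.

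Simulate the algorithm, with a clock, on all $2^{q_i}$ sequences of oracle answers, and test every listed assignment. By Markov's inequality, the branch with the true answers has $\Delta\le2\varepsilon$ with probability at least $1/2$. After $O(\ell)$ repetitions, we have decided satisfiability in randomized time

$$2^{\,q_i+f+o(\nu)}. \tag{9}$$

*Reward games.* Fix an integer $p_0\ge4$ and put

$$p=\max\Big\{p_0,\ \Big\lfloor\tfrac12\log_2\frac{\kappa}{4d}\Big\rfloor\Big\},\qquad k_{\max}=\min\{d,\lfloor\kappa/4^{p+1}\rfloor\}.$$

Always $pk_{\max}\le H$. If the second term attains the maximum, then $k_{\max}=d$ and $H\le d(p+3)$. Otherwise $k_{\max}=\lfloor\kappa/4^{p_0+1}\rfloor$, while $H\le\kappa$. So $pk_{\max}\ge c_0H$ for large $i$, with $c_0>0$ depending only on $p_0$. Take $i=\lceil2\nu/c_0\rceil$, $k=\lceil\nu/p\rceil\le k_{\max}$ and $\ell=kp$.

Choose $t$ with $2k\le2^t<4k$. Let $\vartheta$ take each value $\pm\sigma\mathbf 1_j$, $j\le k$, once, and be $0$ elsewhere. All variances are then at most $\sigma^2$. With $\tau=R/\lceil\sqrt\kappa\rceil$, let $v(y)$ be the point of $\tau\{0,\dots,2^p-1\}^k$ with binary digits $y$, padded with zeros. Since $4^{p+1}k\le\kappa$, we have $\|v(y)\|\le R/2$.

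By Lemma 4.2, if $\Delta(r)\le2\varepsilon$, the first $k$ coordinates of $r$ are within distance

$$R\sqrt{80k/\kappa}\le\min\{R/2,\ 18\tau\sqrt k\}$$

of those of $v(y^*)$. The objective depends only on these coordinates and is coercive in them. It therefore has a minimizer of norm at most $R$, and the game is admissible. For the list, round these coordinates to the grid and take all grid points within $\ell_1$-distance $19k\tau$. This gives $f=O(k)=O(\nu/p+1)$.

Choose $p_0$ so that $f\le s_0\nu/4$ for large $\nu$. If $q_i\le s_0c_0i/8$ for all large $i$, then (9) contradicts rETH.

If $\kappa/d\to\infty$, then $p\to\infty$ and $pk_{\max}=(1-o(1))H$. We may instead take $i=\lceil(1+\alpha)\nu\rceil$ for any fixed $\alpha\in(0,1)$, and $f=o(\nu)$. If $q_i\le(1-\alpha)i$ for all large $i$, then (9) is at most $2^{(1-\alpha^2+o(1))\nu}$ for every clause width. This contradicts rSETH.

*Mixed-strategy games.* Fix $C_1\ge3$. Put $i=\lceil C_1\nu\rceil$, $p=\lfloor b/2\rfloor$, $k=\lceil\nu/p\rceil$ and $\ell=kp$. For large $\nu$ we have $k\le3\kappa/C_1$, so the leader has $k$ disjoint groups of $2^p$ actions. Let $y$ select one action from each group, and let $v(y)$ be uniform on the selected actions.

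Let $w$ consist of a sign and a string $w'\in\{0,1\}^b$, and put $\vartheta_j(w)=\pm\beta(-1)^{j\cdot w'}$. By Parseval's identity and Lemma 4.2, $\Delta(r)\le2\varepsilon$ implies $\|r-v(y^*)\|^2\le40/\kappa$.

Call $j$ heavy if $r_j\ge1/(2k)$. At most $2k$ actions are heavy, and at most $160k^2/\kappa\le480k/C_1$ selected actions are not. For the list, guess which heavy actions are selected and fill the at most $480k/C_1$ remaining groups in all ways. Then

$$f\le2k+480kp/C_1=480\nu/C_1+o(\nu).$$

Choose $C_1$ with $480/C_1\le s_0/4$. If $q_i\le s_0i/(4C_1)$ for all large $i$, then (9) contradicts rETH.

*Access through questions only.* Let $y^*$ be uniform. For fixed random choices the algorithm has at most $2^{q_i}$ possible outputs. Its list contains $y^*$ with probability at least $1/2$, so $q_i+f\ge\ell-1\ge\nu-1$. The choices above, with $s_0=1$, give both conclusions. $\square$

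## 5 CONCLUSION

One sample of interacting followers determines a near-optimal leader strategy, and the number of NP queries needed is essentially the length of that strategy's description. This gives $\Theta(d\log(1+\sigma^2R^2/(d\varepsilon)))$ queries for reward games and $\Theta(b\beta^2/\varepsilon)$ for mixed-strategy games, in the regimes of Section 4. The results concern the number of queries. The running time remains polynomial in $1/\varepsilon$, the constants are large, and we report no experiments. We do not claim that the additive term $\Lambda$ is optimal.

## REFERENCES

[1] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic. 2017. QSGD: Communication-efficient SGD via gradient quantization and encoding. In *NIPS*.

[2] A. Basu, P. Kerger, and M. Molinaro. 2025. Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.

[3] M. Bellare, O. Goldreich, and E. Petrank. 2000. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation* 163.

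[4] A. Cavalli, C. Camilloni, and M. Vendruscolo. 2013. Molecular dynamics simulations with replica-averaged structural restraints generate structural ensembles according to the maximum entropy principle. *J. Chem. Phys.* 138.

[5] S. Chatterjee. 2007. Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.

[6] F. Ding, J. Ma, J. Xu, and Y. Xue. 2021. XOR-CD: Linearly convergent constrained structure generation. In *ICML*.

[7] F. Ding, Y. Wang, J. Ma, and Y. Xue. 2022. Provable constrained stochastic convex optimization with XOR-projected gradient descent. arXiv:2203.11829.

[8] F. Ding and Y. Xue. 2021. XOR-SGD: Provable convex stochastic optimization for decision-making under uncertainty. In *UAI*.

[9] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. 2013. Embed and project: Discrete sampling with universal hashing. In *NIPS*.

[10] R. Impagliazzo and R. Paturi. 2001. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62.

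[11] M. Jaggi. 2013. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*.

[12] M. W. Krentel. 1988. The complexity of optimization problems. *J. Comput. Syst. Sci.* 36.

[13] J. Li, D. Fink, C. Wood, C. P. Gomes, and Y. Xue. 2023. Provable optimization of quantal response leader-follower games with exponentially large action spaces. In *AAMAS*.

[14] J. Li, N. Jiang, and Y. Xue. 2023. Solving satisfiability modulo counting for symbolic and statistical AI integration with provable guarantees. arXiv:2309.08883.

[15] A. Nemirovski and D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[16] Y. Nesterov. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[17] J. W. Pitera and J. D. Chodera. 2012. On the use of experimental observations to bias simulated ensembles. *J. Chem. Theory Comput.* 8.

[18] B. Roux and J. Weare. 2013. On the statistical equivalence of restrained-ensemble simulations with the maximum entropy method. *J. Chem. Phys.* 138.

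[19] M. Singh and N. K. Vishnoi. 2014. Entropy, optimization and counting. In *STOC*.

[20] L. Stockmeyer. 1983. The complexity of approximate counting. In *STOC*.

[21] L. G. Valiant and V. V. Vazirani. 1986. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.

[22] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

[23] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, and S.-C. Zhu. 2023. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 2.1

A circuit can compute an integer $k(y)$ within $1$ of $s(y)/\ln2$. Put $Z=\sum_{y\in\mathcal D}2^{k(y)}$ and $Z_t=2^{-t}Z$. Then $2^{k(y)}/Z\le4\pi(y)$.

Let $h:\mathbb F_2^N\to\mathbb F_2^{N+8}$ be a uniformly random affine map, so its values are uniform and pairwise independent. Say that $y\in\mathcal D$ *survives level $t$* if $t-k(y)\le N+8$ and the first $\max\{0,t-k(y)\}$ bits of $h(y)$ vanish. The set of survivors shrinks as $t$ grows.

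The expected number $M_t$ of survivors is at most $Z_t$. Unless some $y$ survives surely, $M_t\ge Z_t-2^{-8}$. By Markov's and Chebyshev's inequalities, a survivor exists with probability at most $1/4$ if $Z_t\le1/4$, and at least $3/4$ if $Z_t\ge5$.

Draw $O(\log(1/\gamma))$ independent maps. Whether at least half of them have a survivor at level $t$ is a single NP query, and the answer is monotone in $t$. Binary search over $|t|\le N+2W+5$ finds the last level $t_0$ with answer yes; return Failure if there is none. Apply Hoeffding's inequality at the last level with $Z_t\ge5$ and at the first with $Z_t\le1/4$. With probability at least $1-\gamma/2$, we get $1/4<Z_{t_0}<10$.

Set $t=t_0+5$. Try $O(\log(1/\gamma))$ fresh maps. For each, ask whether there is a survivor and whether there are two. Return the survival circuit of the first map with exactly one survivor, or Failure if there is no such map.

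Suppose $1/4<Z_{t_0}<10$. Then $1/128<Z_t<1/3$, so $Z_t/2\le M_t\le1/3$. Given that $y$ survives, it is alone with probability at least $1-M_t\ge2/3$. A trial thus succeeds with probability at least $Z_t/3>1/384$, and all trials fail with probability at most $\gamma/2$. Given success, the survivor is $y$ with probability at most $2^{k(y)-t}/(Z_t/3)\le12\pi(y)$. Take $\mathcal E$ to be the event that $1/4<Z_{t_0}<10$ and some trial succeeds. $\square$

### B Proof of Lemma 3.4

The Hessian of $L$ is positive semidefinite with trace at most $\sigma^2$. So $L$ is convex and $\sigma^2$-smooth, and $\nabla L(r^*)=0$ gives (5). Every such function satisfies [16, Theorem 2.1.5]

$$L(r')\ge L(r)+\langle\nabla L(r),r'-r\rangle+\|\nabla L(r)-\nabla L(r')\|^2/(2\sigma^2).$$

Taking $r'=r^*$ gives (6). Finally, for all $r$,

$$\langle\theta(x),r\rangle+\phi(x)\le A(r)\le A(0)+\langle\nabla A(0),r\rangle+\sigma^2\|r\|^2/2.$$

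At $r=(\theta(x)-\nabla A(0))/\sigma^2$ this yields $\|\theta(x)-\nabla A(0)\|^2\le2\sigma^2(A(0)-\phi(x))\le2\sigma^2(n+2B)$. The triangle inequality gives (7). $\square$

### C Proof of Lemma 3.5

We first bound the effect of noise. Let $\xi_j=\sum_ic_{ij}\zeta_{ij}$, where the $\zeta_{ij}\in[-1,1]$ are independent and centered, and the coefficients are fixed with $\sum_ic_{ij}^2\le s^2$ for every $j$. Then

$$\mathbb EL(u+\xi)\le L(u)+\sigma^2s^2. \tag{10}$$

To see this, replace each $\zeta_{ij}$ by a uniform sign, and then by $\sqrt{\pi/2}$ times a standard Gaussian with that sign. Next add independent Gaussian noise to raise the covariance to $(\pi/2)s^2I$. By Jensen's inequality, none of these steps decreases the expectation. For a standard Gaussian vector $g$,

$$\frac{d}{dt}\mathbb EL(u+\sqrt t\,g)=\tfrac12\mathbb E\operatorname{tr}\nabla^2L(u+\sqrt t\,g)\le\sigma^2/2.$$

Integrating up to $t=\pi s^2/2$ proves (10).

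Below, *rounding* sends a number to one of its two neighboring integers, independently and without bias. Its randomness is part of the shared string. Codes are padded to a fixed length, and $\rho=35R$.

*Case $\kappa\ge d$.* Put $\tau=R/\lceil\sqrt{2\kappa}\rceil$, round $u/\tau$ to $z\in\mathbb Z^d$, and decode $\hat r=\tau z$. By (10), the expected loss grows by at most $\sigma^2\tau^2\le\varepsilon/2$.

We have $\|z\|_1\le dD$, where $D=1+\rho/(\tau\sqrt d)=O(\sqrt{\kappa/d})$. Let $p=\lceil\log_2D\rceil$. For each coordinate, send its sign, the $p$ low bits of $|z_j|$, and $\lfloor|z_j|/2^p\rfloor$ in unary with a stop bit. The total length is at most $d(p+3)\le H+O(d)$.

*Case $\kappa<d$.* Put $k=\lceil10^5\kappa\rceil$, and let $g_1,\dots,g_k\in\{\pm1\}^d$ be shared, independent and uniform. Round $\langle g_i,u\rangle/\rho$ to $z_i$, with rounding error $\zeta_i$. Then $\tilde u=\frac\rho k\sum_iz_ig_i$ equals $u+\xi'+\xi''$, where

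$$\xi'=\frac1k\sum_i\big(\langle g_i,u\rangle g_i-u\big),\qquad\xi''=\frac\rho k\sum_i\zeta_ig_i.$$

By convexity, $L(\tilde u)\le\frac12L(u+2\xi')+\frac12L(u+2\xi'')$.

For $\xi''$, condition on the $g_i$ and replace the $\zeta_i$ by independent uniform signs, which does not decrease the expectation. The signed vectors are again independent and uniform. So (10) gives $\mathbb EL(u+2\xi'')\le L(u)+4\sigma^2\rho^2/k$.

For $\xi'$ we decouple, as in [22, Section 6.1]. Let $I$ be a uniformly random set of coordinates, and let a subscript $I$ set all other coordinates to zero. Comparing coordinates shows that

$$2\xi'=\mathbb E_I\Big[\frac8k\sum_i\langle g_i,u_{I^c}\rangle\,(g_i)_I\Big].$$

Apply Jensen's inequality, then condition on $I$ and on the entries of the $g_i$ outside $I$. Now (10) applies with $s^2=64k^{-2}\sum_i\langle g_i,u_{I^c}\rangle^2$, whose mean is at most $64\rho^2/k$. Averaging the two bounds gives $\mathbb E\Delta(\tilde u)\le\Delta(u)+34\sigma^2\rho^2/k$.

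The $z_i$ are independent with $\mathbb Ez_i^2\le2$. By Chebyshev's inequality, $\sum_i|z_i|>3k$ has probability at most $1/k$. In that event replace $z$ by $0$. Send each $z_i$ as a sign and a unary number with a stop bit, using at most $5k=O(\kappa)$ bits, and decode $\hat r=\frac\rho k\sum_iz_ig_i$. Since $\Delta\ge0$ and $\Delta(0)\le\sigma^2R^2/2$,

$$\mathbb E\Delta(\hat r)\le\Delta(u)+\big(34\cdot35^2+\tfrac12\big)\frac{\sigma^2R^2}{k}\le\Delta(u)+\frac\varepsilon2.\qquad\square$$
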